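# Sharpness of the Schur complement bound for weak Galerkin approximation of three-dimensional Stokes flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence estimates for block preconditioned weak Galerkin Stokes systems bound the eigenvalues of the mass-preconditioned Schur complement by the space dimension. This work asks whether that bound is sharp on quasi-uniform tetrahedral meshes. For the lowest-order method, the answer depends on the mesh. The largest eigenvalue equals 3 if the mesh has an octahedral vertex, and its distance from 3 has exact order $h^2$ on the Kuhn mesh of a cube. For generic vertex positions it is below 3. Moreover, every quasi-uniform mesh acquires a gap independent of $h$ when its vertices, including those on the boundary, are suitably moved by a small fixed fraction of $h$. For every polynomial degree $k\ge1$, the multiplicity of the eigenvalue 3 equals the number of octahedral vertices, and the gap is comparable to the square of an explicit angle. This gives a three-dimensional counterpart of the Scott–Vogelius theorem for the trace of divergence-free matrix fields.

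## 1. Introduction

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz polyhedron. The Stokes equations with viscosity $\mu>0$ read

$$
-\mu\Delta \mathbf u+\nabla p=\mathbf f,\qquad \nabla\cdot \mathbf u=0\quad\text{in }\Omega,\qquad \mathbf u=\mathbf g\quad\text{on }\partial\Omega .
$$

Huang and Wang [1] discretize them with the lowest-order weak Galerkin (WG) method and analyze MINRES and GMRES with block preconditioners. Let $A$, $B$ and $M$ denote the velocity stiffness, divergence and pressure mass matrices, and let $S_0=BA^{-1}B^T$. In dimension $d$, their analysis uses the bound

$$
S_0\le d\,M \tag{1.1}
$$

and arrives at the convergence factor $(\sqrt d-\beta)/(\sqrt d+\beta)$, where $\beta$ is the inf-sup constant. The later works [2, 3] use the same bound.

For conforming velocities that vanish on the boundary, (1.1) holds with 1 in place of $d$; see, e.g., [4]. The constant $d$ comes from the pointwise inequality $(\operatorname{tr}G)^2\le d|G|^2$. Equality requires the weak gradient to be a multiple of the identity on every element, which is a heavily overdetermined condition when $d=3$. It is therefore natural to ask whether 3 is the right constant.

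Let $\gamma_h$ be the largest eigenvalue of $M^{-1}S_0$. Call an interior vertex *octahedral* if the mesh edges issuing from it are six segments that form three straight lines. For quasi-uniform meshes we prove the following.

- For the method of [1], $\gamma_h=3$ if there is an octahedral vertex, and $3-\gamma_h\asymp h^2$ on the Kuhn mesh of a cube, which has no such vertex (Propositions 3.1 and 3.3).
- For the same method, $\gamma_h<3$ generically. A suitable displacement of all vertices by at most $\varepsilon h$, with $\varepsilon$ small, gives $\gamma_h\le3-c$ with $c>0$ independent of $h$ (Proposition 3.2). The displacement also moves the boundary. Section 5 gives meshes with a uniform gap on any fixed $\Omega$.
- For the WG methods of degree $k\ge1$, octahedral vertices are the only obstruction. Their number is the multiplicity of the eigenvalue 3, and $3-\gamma_h\asymp\theta_h^2$ for the angle measure $\theta_h$ defined in (2.7) (Proposition 4.1). The Kuhn mesh shows that the restriction $k\ge1$ is necessary.

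We know of no earlier result on the sharpness of (1.1) in three dimensions. Gallistl [5] uses discrete Helmholtz decompositions, like the one behind (2.3) below, to study the lower end of the spectrum. Our octahedral test function is modeled on the planar counterexample of Falk and Morley [6] to Korn's inequality for the Crouzeix–Raviart element. Related three-dimensional counterexamples, for the symmetric and skew parts instead of the trace, appear in [7, 8].

The result for $k\ge1$ can be restated as an inf-sup theorem for the trace on divergence-free Raviart–Thomas matrix fields. In the plane these fields are curls, their trace is a divergence, and the corresponding result for $k\ge3$ is the theorem of Scott and Vogelius [9, 10]. In three dimensions the trace and the Scott–Vogelius divergence are different operators, and we make no claim about the latter. Our genericity proof uses Kalai's theory of hyperconnectivity [11, 12].

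Section 2 reduces the question to an inequality for the weak gradient. Sections 3 and 4 treat $k=0$ and $k\ge1$, respectively. Section 5 gives examples and Section 6 concludes. Appendix A contains two algebraic lemmas.

## 2. Weak Galerkin discretization and the largest eigenvalue of the Schur complement

Let $\mathcal T_h$ be a conforming mesh of $N\ge2$ tetrahedra. We assume that each element has diameter at most $h$ and contains a ball of radius $\kappa h$. The positive constants $c$ and $C$, and those implicit in $O(\cdot)$, depend only on $\kappa$ and the degree $k$ unless stated otherwise.

The barycenters of an element $K$ and a face $F$ are $x_K$ and $x_F$. Piecewise functions are extended by zero outside $\Omega$, so the jump $[\,\cdot\,]$ is defined on every face. We write $\|\cdot\|$ for the $L^2$ norm and $\nabla_h$ for the elementwise gradient, and we set $\operatorname{dev}G=G-\frac13(\operatorname{tr}G)I$.

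The velocity space $V_h$ consists of pairs $u=\{u^\circ,u^\partial\}$ with $u^\circ|_K\in P_k(K)^3$, $u^\partial|_F\in P_k(F)^3$, and $u^\partial=0$ on $\partial\Omega$. The pressure space $W_h$ consists of all piecewise polynomials of degree at most $k$. As in [13], the weak gradient of a component of $u$ is the element of $RT_k(K)=P_k(K)^3+xP_k(K)$ defined by

$$
(\nabla_wu,w)_K=(u^\partial,w\cdot n)_{\partial K}-(u^\circ,\nabla\cdot w)_K,\qquad w\in RT_k(K). \tag{2.1}
$$

The weak divergence $\nabla_w\cdot u\in W_h$ satisfies $(\nabla_w\cdot u,p)=(\nabla_wu,pI)$ for all $p\in W_h$. The matrices $A$, $B$ and $M$ represent the forms $(\nabla_wu,\nabla_wv)$, $(\nabla_w\cdot u,p)$ and $(p,p')$, and $A$ is positive definite. For $k=0$ these are the matrices of [1].

We use the following observation twice. Changing $u^\circ$ by a polynomial orthogonal to $P_{k-1}(K)^3$ affects only the part of $\nabla_wu$ orthogonal to $P_k(K)^{3\times3}$. That part can be given any value, because the correspondence is injective by $\nabla\cdot RT_k=P_k$ and the dimensions agree.

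Let $Z_h$ be the space of divergence-free matrix fields in $H(\operatorname{div},\Omega)$ whose rows lie piecewise in $RT_k$. These fields are piecewise of degree at most $k$.

**Lemma 2.1.** *For $u\in V_h$, put $q=\frac13\nabla_w\cdot u$ and $E=\nabla_wu-qI$. Then*

$$
3-\gamma_h=3\min_{u\ne0}\frac{\|E\|^2}{\|\nabla_wu\|^2}, \tag{2.2}
$$

$$
(3-\gamma_h)^{1/2}=\inf_{p\in W_h}\ \sup_{\tau\in Z_h}\frac{(p,\operatorname{tr}\tau)}{\|p\|\,\|\tau\|}. \tag{2.3}
$$

*The multiplicity of the eigenvalue 3 equals both $\dim\{u:E=0\}$ and the codimension of $\operatorname{tr}Z_h$ in $W_h$.*

*Proof.* The field $qI$ is the orthogonal projection of $\nabla_wu$ onto $W_hI$. Hence

$$
\|\nabla_w\cdot u\|^2=3\big(\|\nabla_wu\|^2-\|E\|^2\big).
$$

The matrices $M^{-1}S_0$ and $A^{-1}B^TM^{-1}B$ have the same nonzero eigenvalues. This gives (2.2) and the first multiplicity statement.

By (2.1), $Z_h$ is the orthogonal complement of $\nabla_wV_h$ among the broken $RT_k$ matrix fields. The number $p^TS_0p$ is the squared norm of the projection of $pI$ onto $\nabla_wV_h$. Therefore $p^T(3M-S_0)p$ is the squared norm of its projection onto $Z_h$, which proves the rest. ∎

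Let $CR_h$ be the Crouzeix–Raviart space of piecewise affine vector fields whose jumps vanish at all face barycenters. On an element with vertices $x_i$ and opposite faces $F_i$, every affine field $v$ satisfies

$$
\nabla v\,(x_j-x_i)=-3\big(v(x_{F_j})-v(x_{F_i})\big). \tag{2.4}
$$

**Lemma 2.2.** *Let $k=0$, and let $N_b$ be the number of boundary faces. Then*

$$
3-\gamma_h=3\min_{0\ne v\in CR_h}\frac{\|\operatorname{dev}\nabla_hv\|^2}{\|\nabla_hv\|^2},\qquad\qquad \gamma_h\ge2-\frac{N_b}{2N}. \tag{2.5}
$$

*Proof.* Let $v\in CR_h$ have the barycenter values $u^\partial$. The element means of $\nabla_wu$ equal $\nabla_hv$. The remaining part of $\nabla_wu$ does not affect the weak divergence, and a suitable choice of $u^\circ$ removes it. Thus $S_0$ is the Crouzeix–Raviart Schur complement, and the first formula follows from (2.2).

Let $\{\phi_j\}$ be a basis of the scalar Crouzeix–Raviart space with orthonormal gradients. The trace of $M^{-1}S_0$ is

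$$
\sum_{j,l}\|\nabla_h\cdot(\phi_je_l)\|^2=\sum_j\|\nabla_h\phi_j\|^2 .
$$

This equals the number $2N-N_b/2$ of interior faces. Dividing by $N$ gives the second formula. ∎

The next lemma uses the familiar nodal averaging argument; cf. [14].

**Lemma 2.3.** *Every piecewise affine vector field $r$ satisfies*

$$
\|\nabla_hr\|^2\le C\Big(\|\operatorname{dev}\nabla_hr\|^2+h\sum_F\|[r]\|_{L^\infty(F)}^2\Big). \tag{2.6}
$$

*Proof.* Let $r^c$ be the continuous piecewise affine field that vanishes at boundary vertices and takes one of the values of $r$ at each interior vertex. Any two regions around a vertex $z$, the exterior included, are connected by crossing faces that contain $z$. Hence

$$
\big|r|_K(z)-r^c(z)\big|\le\sum_{F\ni z}\|[r]\|_{L^\infty(F)},\qquad
\|\nabla_h(r-r^c)\|^2\le Ch\sum_F\|[r]\|^2_{L^\infty(F)} .
$$

The zero extension of $r^c$ belongs to $H^1(\mathbb R^3)^3$, so $\|\nabla\cdot r^c\|\le\|\nabla r^c\|$. This gives $\|\nabla r^c\|^2\le\frac32\|\operatorname{dev}\nabla r^c\|^2$, and the triangle inequality completes the proof. ∎

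For an interior face $F$, we denote the two adjacent elements by $K,K'$ and their vertices opposite to $F$ by $a,a'$. For a vertex $z$ of $F$, define

$$
\theta(F,z)=\sin\angle(a-z,\;z-a'),\qquad \theta_z=\max_{F\ni z}\theta(F,z),\qquad \theta_h=\min_{z\text{ interior}}\theta_z . \tag{2.7}
$$

Here $\theta_z$ is defined for interior vertices only, and $\theta_h=1$ if there are none. Both vectors in (2.7) point to the same side of $F$ and are uniformly transversal to it, so a small sine means a small angle. By reflecting one element at $z$ successively across its faces, one sees that $\theta_z=0$ exactly when $z$ is octahedral.

**Lemma 2.4.** *If $\theta_z$ is smaller than a constant depending on $\kappa$, then $z$ belongs to eight elements. Moreover, there are weights $m_K$ on these elements with $c\le|m_K|\le C$ and*

$$
|m_K(a-z)-m_{K'}(a'-z)|\le Ch\theta_z\qquad\text{for all }F\ni z .
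$$

*Proof.* Consider an edge at $z$ that belongs to $n\le C$ elements. Any two consecutive dihedral angles around it add up to $\pi+O(\theta_z)$. Summing over the $n$ pairs gives $4\pi=n(\pi+O(\theta_z))$, so $n=4$. The elements at $z$ thus form a combinatorial octahedron.

Set $m_K=\pm h^3/|K|$, with opposite signs on adjacent elements. The two vectors in the statement then have the same component normal to $F$. Their lengths are of order $h$, they are uniformly transversal to $F$, and their directions differ by $O(\theta_z)$. ∎

The regularization in [1] replaces $S_0$ by $S=S_0+\mu D$, where $D=\operatorname{diag}(d_{11},0,\dots,0)$ and $d_{11}>0$. Since $D$ has rank one, at most one eigenvalue of $M^{-1}S$ exceeds $\gamma_h$, and

$$
\gamma_h\le\lambda_{\max}(M^{-1}S)\le\gamma_h+\mu d_{11}/|K_1| .
$$

It therefore suffices to study $\gamma_h$.

## 3. The largest eigenvalue for the lowest-order method

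In this section $k=0$. For $v\in CR_h$ we write $\nabla_hv=qI+E$ with $E=\operatorname{dev}\nabla_hv$.

The *link* of a vertex $z$ is the graph whose nodes are the neighbors of $z$, with $a$ and $b$ adjacent when $zab$ is a face. Radial projection from $z$ shows that the link is planar. Put $y_a=(a-z)/h$, and let $[f]_{ab}$ be the jump of $f$ across $zab$ in the direction $y_a\times y_b$. Then

$$
[f]_{ab}=-[f]_{ba},\qquad \sum_b[f]_{ab}=0 ,
$$

because the sum telescopes around the edge $za$. This also holds for boundary edges, where one of the regions is the exterior.

**Lemma 3.1.** *For every edge $za$,*

$$
\sum_b[q]_{ab}\,y_b=-\sum_b[E]_{ab}\,y_b . \tag{3.1}
$$

*Proof.* The jump of $v$ across $F=zab$ vanishes at $x_F=z+h(y_a+y_b)/3$. Its value at $z$ is therefore $-\frac h3[\nabla_hv]_{ab}(y_a+y_b)$. Sum over $b$. Since the jumps of $v(z)$ and of $\nabla_hv$ both sum to zero, we obtain $\sum_b[\nabla_hv]_{ab}y_b=0$. ∎

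For any vertex $z$, let $\sigma_z\ge0$ be the largest number such that

$$
\sigma_z^2\sum_{a,b}\omega_{ab}^2\le\sum_a\Big|\sum_b\omega_{ab}y_b\Big|^2 \tag{3.2}
$$

for all antisymmetric weights $\omega$ on the edges of the link with $\sum_b\omega_{ab}=0$ for every $a$. It is a singular value of a matrix of bounded size, and $\sigma_z\le C$. Define

$$
\sigma_h=\min_F\ \max_{z\in F}\sigma_z ,
$$

where $F$ runs over all faces and $z$ over the vertices of $F$.

**Proposition 3.1.** *For $k=0$,*

$$
c\,\sigma_h^2\le3-\gamma_h\le C\,\theta_h^2 .
$$

*In particular, $\gamma_h=3$ if the mesh has an octahedral vertex.*

*Proof.* For the lower bound, assume $\sigma_h>0$. For each face $F$, choose a vertex $z\in F$ with $\sigma_z\ge\sigma_h$. Applying (3.2) to $\omega=[q]$ and using (3.1), we obtain

$$
\big|[\nabla_hv]_F\big|\le C\sigma_h^{-1}\max_{K\ni z}|E_K| .
$$

Since $\|[v]\|_{L^\infty(F)}\le h\,|[\nabla_hv]_F|$, Lemma 2.3 gives $\|\nabla_hv\|\le C\sigma_h^{-1}\|E\|$. The lower bound follows from (2.5).

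For the upper bound, we may assume that Lemma 2.4 applies at a vertex $z$ with $\theta_z=\theta_h$. On each face $F\ni z$, select one adjacent element $K$ and set $v(x_F)=-\frac13m_K(a-z)$. Set $v(x_F)=0$ on all other faces. By (2.4) with $x_i=z$ and Lemma 2.4, we have $\nabla v=m_KI+O(\theta_z)$ on the eight elements at $z$. Elsewhere $v=0$. Inserting $v$ into (2.5) gives the claim. ∎

We next show that the lower bound is positive for almost all meshes, and that it can be made uniform in $h$. Let $\nu\le C$ be the largest number of faces at a vertex.

**Proposition 3.2.** *Let $k=0$.*

*(a) Fix the combinatorial structure of the mesh. Then $\gamma_h<3$ whenever the vertex coordinates avoid the zero set of a certain nonzero polynomial.*

*(b) There is $\varepsilon_0=\varepsilon_0(\Omega,\kappa)>0$ with the following property. For every mesh $\mathcal T_h$ and every $0<\varepsilon\le\varepsilon_0$, the vertices, including the boundary vertices, can be moved by at most $\varepsilon h$ so that the resulting quasi-uniform mesh satisfies*

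$$
\gamma_h\le3-c\,\varepsilon^{2\nu}.
$$

*Proof.* Let $\nu_z$ be the number of edges in the link of $z$. Consider the linear map

$$
R_z:\ \omega\mapsto\Big(\sum_b\omega_{ab}y_b\Big)_a
$$

on all antisymmetric weights. By Lemma A.1, it is injective for some choice of the vectors $y_a$. Hence it has a minor $f_z(y)$ of order $\nu_z$ that is a nonzero polynomial. This polynomial is homogeneous of degree $\nu_z$ and has integer coefficients. The entries of $R_z$ are bounded, so

$$
\sigma_z\ge c\,|f_z(y)| . \tag{3.3}
$$

Together with Proposition 3.1, this proves (a), with the polynomial $\prod_zf_z$.

For (b), move each vertex $a$ to $a+\varepsilon h\xi_a$, where $|\xi_a|\le1$. The piecewise affine displacement has gradient $O(\varepsilon)$. Since $\Omega$ is Lipschitz, the deformation is injective for $\varepsilon\le\varepsilon_0(\Omega,\kappa)$. After decreasing $\varepsilon_0$, the new mesh is quasi-uniform with parameters $2h$ and $\kappa/4$.

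On the new mesh the minor becomes

$$
g_z(\xi)=f_z\big((y_a+\varepsilon(\xi_a-\xi_z))_a\big).
$$

For $\xi_z=0$, its homogeneous part of highest degree is $\varepsilon^{\nu_z}f_z(\xi)$. Equivalence of norms on polynomials of bounded degree in boundedly many variables gives $\max|g_z|\ge c\varepsilon^{\nu_z}$.

Each $g_z$ involves boundedly many of the points $\xi_a$, and each $\xi_a$ enters boundedly many $g_z$. Lemma A.2 therefore provides one choice of $\xi$ for which $|g_z(\xi)|\ge c\varepsilon^{\nu}$ at all vertices. By (3.3), the new mesh has $\sigma_h\ge c\varepsilon^\nu$. The constant in Proposition 3.1 does not depend on the domain, so the claim follows. ∎

Octahedral vertices are not the only reason why the gap can close. The *Kuhn mesh* of $\mathbb R^3$ consists of the elements $K(x_0;i,j,l)$ with vertices

$$
x_0\in\mathbb Z^3,\qquad x_1=x_0+e_i,\qquad x_2=x_1+e_j,\qquad x_3=x_2+e_l,
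$$

where $(i,j,l)$ is a permutation of $(1,2,3)$. Each vertex belongs to 24 elements, so none is octahedral.

**Proposition 3.3.** *Let $k=0$. If $\mathcal T_h$ contains an affine image of the Kuhn mesh of $[0,n]^3$, then $3-\gamma_h\le Cn^{-2}$. If $\mathcal T_h$ is itself such an image, then also $3-\gamma_h\ge cn^{-2}$.*

*Proof.* Under a change of variables $x=\Lambda\hat x$, $v=\Lambda\hat v$, the gradient and its deviator are conjugated by $\Lambda$. The condition number of $\Lambda$ is bounded in terms of $\kappa$. We may therefore work on the Kuhn mesh itself.

*Upper bound.* Let $(\rho_1,\rho_2,\rho_3)=(1,1,-2)$. On $K(x_0;i,j,l)$, let $U$ be the affine field with the following values at the barycenters of the faces opposite to $x_0,\dots,x_3$:

$$
U_0=\rho_je_j-\rho_le_i,\quad U_1=\rho_ie_i+\rho_je_j,\quad U_2=\rho_ie_i,\quad U_3=\rho_ie_i-\rho_je_l .
$$

These values agree across faces. Indeed, the faces opposite to $x_1$ and $x_2$ are shared with $K(x_0;j,i,l)$ and $K(x_0;i,l,j)$, respectively, and $U_1$ and $U_2$ have the required symmetries. The face opposite to $x_0$ is the last face of $K(x_1;j,l,i)$, whose value $U_3$ equals $\rho_je_j-\rho_le_i$.

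Since $\rho_1+\rho_2+\rho_3=0$, we have $U_t+\rho_j(x_t-x_0)=U_0$ for $t=1,2,3$. By (2.4), $\nabla U=3\rho_jI$. Thus $U$ is a bounded periodic Crouzeix–Raviart field with vanishing deviatoric gradient.

Let $\chi(x)=n^{-1}\operatorname{dist}(x,\mathbb R^3\setminus[0,n]^3)$, and define $v\in CR_h$ by $v(x_F)=\chi(x_F)U(x_F)$. On each element of the block,

$$
\nabla v=3\chi(x_K)\rho_jI+O(1/n),
$$

and $v=0$ outside the block. For large $n$, this gives $\|E\|^2\le Cn$ and $\|\nabla_hv\|^2\ge cn^3$. The upper bound follows from (2.5); for bounded $n$ it is trivial.

*Lower bound.* Extend $v\in CR_h$ by zero to the whole Kuhn mesh, and put $e_0=-(e_1+e_2+e_3)$. Each element corresponds to a closed lattice path that uses each of the steps $e_0,\dots,e_3$ once.

An edge given by one of these steps belongs to six elements, one for each ordering of the other three steps. In each of them, the opposite edge is the middle step of the ordering. Reversing the ordering reverses the orientation of that step around the given edge.

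Summation by parts rewrites the left side of (3.1), up to a constant factor, as $\sum_Kq_Kt_K$, where $t_K$ is the oriented opposite edge. The three possible middle steps are linearly independent. Hence reversing three consecutive steps of a path changes $q$ by at most $C\max|E|$, with the maximum taken around the remaining edge.

Reversing the three steps other than $e_0$ takes $K(x_0;i,j,l)$ to $K(x_0;l,j,i)$. Then reversing the three steps other than $e_j$ gives $K(x_0+e_l-e_i;i,j,l)$. Consequently,

$$
\sum_K|q_K-q_{K+e_l-e_i}|^2\le C\|E\|^2 ,
$$

where $i$ and $l$ are the first and last indices of $K$. After $n$ such translations, any element of the block has left it. Telescoping gives $\|q\|\le Cn\|E\|$, and (2.5) completes the proof. ∎

The upper bound applies to the meshes obtained from a fixed tetrahedral mesh by Freudenthal refinement [15], with $n\asymp1/h$ and constants depending on the initial mesh. Thus this common refinement strategy closes any gap that the initial mesh may have.

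## 4. The largest eigenvalue for methods of higher order

In this section $k\ge1$, and constants may also depend on $\Omega$. We use $q$ and $E$ from Lemma 2.1.

The symbol $O(\eta)$ denotes a quantity bounded by $C\max|E|$, where the maximum is taken over the elements within distance $Ch$ of the place under consideration. By an inverse estimate and bounded overlap, the squares of such quantities, summed over all elements or faces and multiplied by $h^3$, are bounded by $C\|E\|^2$.

Let $\lambda_i$ be the barycentric coordinates of $K$. For $|\alpha|=k$, let $\langle f\rangle_{K,\alpha}$ and $\langle f\rangle_{F,\alpha}$ be the means of $f$ over $K$ and $F$ with weight $\lambda^\alpha$. The second mean is used only when $\lambda^\alpha$ does not vanish identically on $F$. These means determine a polynomial of degree at most $k$, with uniform bounds.

We call $\alpha$ *mixed* if it has at least two nonzero entries. Otherwise $\lambda^\alpha=\lambda_z^k$ for a vertex $z$, and we write $f_{K,z}$ for $\langle f\rangle_{K,\alpha}$. The test fields in the next proof are the usual ones for normal-continuous elements; cf. [16].

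**Lemma 4.1.** *Let $r\in P_k(K)^3$ be such that $u^\circ-r$ is orthogonal to $P_{k-1}(K)^3$. If $\alpha_i>0$ and $j\ne i$, then*

$$
\langle\nabla_wu-\nabla r\rangle_{K,\alpha}\,(x_j-x_i)=
\begin{cases}
0,&\alpha_j>0,\\
-(k+3)\,\langle u^\partial-r\rangle_{F_j,\alpha},&\alpha_j=0 .
\end{cases} \tag{4.1}
$$

*Proof.* Take $w=\lambda^\alpha(x_j-x_i)$ in (2.1). Its divergence has degree at most $k-1$, so $u^\circ$ may be replaced by $r$. Integration by parts gives, componentwise,

$$
(\nabla_wu-\nabla r,w)_K=(u^\partial-r,w\cdot n)_{\partial K}.
$$

The normal component of $w$ vanishes on all faces except possibly $F_j$. There it equals $-h_j\lambda^\alpha$, where $h_j$ is the height over $F_j$. It vanishes there too if $\alpha_j>0$. If $\alpha_j=0$, then $h_j\int_{F_j}\lambda^\alpha=(k+3)\int_K\lambda^\alpha$. ∎

The following lemma splits $q$ into a part controlled by Lemma 2.3 and parts attached to single vertices.

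**Lemma 4.2.** *For every $u\in V_h$ there is a piecewise field $r|_K=b_K+s_Kx$, with $b_K\in\mathbb R^3$ and $s_K\in\mathbb R$, such that $p|_K=q-s_K$ has the following properties.*

1. *On every face, $[r]=O(h\eta)$.*
2. *For every mixed $\alpha$, $\langle p\rangle_{K,\alpha}=O(\eta)$.*
3. *For every vertex $z$ of a boundary face of $K$, $p_{K,z}=O(\eta)$. For every vertex $z$ of an interior face,*
$$
p_{K,z}(a-z)-p_{K',z}(a'-z)=O(h\eta). \tag{4.2}
$$

*Proof for $k\ge2$.* Let $\hat u$ be the projection of $u^\circ$ onto $P_{k-1}(K)^3$, and put $t=x_j-x_i$. The first case of (4.1) gives

$$
\langle\nabla\hat u\,t\rangle_{K,\alpha}=\langle q\rangle_{K,\alpha}\,t+O(h\eta)\qquad\text{if }\alpha_i,\alpha_j>0 .
$$

The corresponding weights $\lambda^\alpha$ span $\lambda_i\lambda_jP_{k-2}$, and $\nabla\hat u\,t$ has degree at most $k-2$. Its component orthogonal to $t$ is therefore $O(h\eta)$ throughout $K$.

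A matrix that has all six edges of a tetrahedron as eigenvectors is a multiple of $I$. By compactness of the set of element shapes, it follows that $\operatorname{dev}\nabla\hat u=O(\eta)$ on $K$. The polynomial kernel of $\operatorname{dev}\nabla$ consists of the fields $b+sx$, since $\nabla\hat u=sI$ forces $s$ to be constant. Equivalence of norms now gives a field $r=b_K+s_Kx$ with $\hat u-r=O(h\eta)$ and $\nabla(\hat u-r)=O(\eta)$.

Replace $\hat u$ by $r$ in (4.1). The first case gives property 2. The second gives

$$
\langle p\rangle_{K,\alpha}(x_j-x_i)=-(k+3)\langle u^\partial-r\rangle_{F_j,\alpha}+O(h\eta). \tag{4.3}
$$

For mixed $\alpha$, the left side is $O(h\eta)$. Since $u^\partial$ is single valued and vanishes on the boundary, we obtain $\langle[r]\rangle_{F,\alpha}=O(h\eta)$ on every face.

This mean is the value of $[r]$ at the point $\sum_{x_i\in F}(\alpha_i+1)x_i/(k+3)$. The mixed indices $(k-1,1,0)$ and $(k-1,0,1)$ give two points at distance at least $ch$. Since $[r]=[b]+[s]x$, property 1 follows. Property 3 is then (4.3) with $\lambda^\alpha=\lambda_z^k$.

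*Proof for $k=1$.* There are no mixed indices. Let $\bar u_K$ be the mean of $u^\circ$ on $K$, and use (4.1) with $r=\bar u_K$.

**Step 1: one scalar for each face.** On a boundary face $F$, we obtain $q_{K,z}(a-z)=4\bar u_K+O(h\eta)$ for its three vertices $z$. The vectors $a-z$ are uniformly independent. Hence $q_{K,z}=O(\eta)$ and $\bar u_K=O(h\eta)$. In this case we put $s_F=0$.

On an interior face we obtain

$$
q_{K,z}(a-z)-q_{K',z}(a'-z)=J+O(h\eta),\qquad J=4(\bar u_K-\bar u_{K'}).
$$

Let $o$ be the point where the segment $aa'$ meets the plane of $F$. Project onto that plane along $a-a'$. This projection is uniformly bounded, and it takes $J$ to within $O(h\eta)$ of each of the three subspaces $\mathbb R(o-z)$.

Two of the vectors $o-z$ span a triangle of area at least $|F|/3$, so they are uniformly independent. The projection of $J$ is therefore $O(h\eta)$. Consequently there is a number $s_F$ such that

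$$
J=s_F(a-a')+O(h\eta), \tag{4.4}
$$

$$
(q_{K,z}-s_F)(a-z)-(q_{K',z}-s_F)(a'-z)=O(h\eta). \tag{4.5}
$$

We claim that the four numbers $s_F$ of each element agree up to $O(\eta)$.

**Step 2: the exceptional elements.** Fix a small $\delta>0$, depending only on $\kappa$ and $\Omega$. Say that $F$ is *straight at $z$* if $F$ is interior and $\theta(F,z)\le\delta$. Such a vertex lies within $C\delta h$ of $o$, so each face is straight at no more than one vertex. By (4.5) and the boundary case,

$$
q_{K,z}=s_F+O(\eta)\qquad\text{if }F\text{ is not straight at }z . \tag{4.6}
$$

Two faces of $K$ thus have the same $s_F$ up to $O(\eta)$, unless one is straight at one endpoint of their common edge and the other at the other endpoint. The claim can therefore fail only if the faces split into two groups such that every pair from different groups is of this kind.

A group cannot consist of a single face $F_1$, since $F_1$ would have to be straight at a vertex common to all three of its edges. Suppose the groups are $\{F_1,F_2\}$ and $\{F_3,F_4\}$. Comparing the four pairs shows that $F_1,F_2,F_3,F_4$ are straight at $x_2,x_1,x_4,x_3$, respectively. We call such an element *exceptional*, with the pairs $\{x_1,x_2\}$ and $\{x_3,x_4\}$.

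On an exceptional element, (4.6) gives

$$
s_{F_1}\approx s_{F_2}\approx q_{K,x_3}\approx q_{K,x_4},\qquad
s_{F_3}\approx s_{F_4}\approx q_{K,x_1}\approx q_{K,x_2},
$$

where $\approx$ means equality up to $O(\eta)$. Put $\Delta(K)=|s_{F_1}-s_{F_3}|$. It remains to prove that $\Delta(K)=O(\eta)$.

**Step 3: a walk around an edge.** Put $w_0=x_1$ and $w_1=x_2$. List the elements around the edge $x_3x_4$ as $K_t=w_tw_{t+1}x_3x_4$, starting with $K_0=K$ and continuing as long as the last one is exceptional.

Suppose that $K_t$ is exceptional with the pairs $\{w_t,w_{t+1}\}$ and $\{x_3,x_4\}$. The face $F=w_{t+1}x_3x_4$ is then straight at $w_{t+1}$, and (4.5) gives

$$
\Delta(K_t)\le C\,|q_{K_{t+1},w_{t+1}}-s_F|+O(\eta). \tag{4.7}
$$

If $K_{t+1}$ is also exceptional, its pairs must be $\{w_{t+1},w_{t+2}\}$ and $\{x_3,x_4\}$. The right side of (4.7) is then $C\Delta(K_{t+1})+O(\eta)$.

The path $w_0,w_1,\dots$ turns by $O(\delta)$ at each step, and boundedly many elements share an edge. For small $\delta$ the path cannot close. After boundedly many steps we therefore reach a nonexceptional element $K_n$. Put $z=w_n$.

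We show that the face $F'=zw_{n+1}x_3$ of $K_n$ is not straight at $z$. Suppose it were. The element beyond $F'$ would have a vertex $x'$ such that $x_4,z,x'$ are almost collinear, in this order. The face $w_{n-1}zx_3$ of $K_{n-1}$ is straight at $x_3$. The element beyond it thus has a vertex $x''$ such that $x_4,x_3,x''$ are almost collinear, in this order.

The faces $zx_3x'$ and $zx_3x''$ both make an angle $\pi+O(\delta)$ with $zx_3x_4$. Distinct faces with a common edge make an angle bounded below in terms of $\kappa$ and $\Omega$. Hence $x'=x''$. But then $z-x_4$ and $x_3-x_4$ make an angle $O(\delta)$, which contradicts shape regularity.

By (4.6), $q_{K_n,z}=s_{F'}+O(\eta)$. Since $K_n$ is not exceptional, $s_{F'}$ agrees up to $O(\eta)$ with the scalar of the face $zx_3x_4$. Applying (4.7) backward along the walk gives $\Delta(K)=O(\eta)$, which proves the claim.

**Step 4: the field $r$.** Let $s_K$ be one of the four numbers $s_F$ of $K$, and set $r|_K=\bar u_K+s_K(x-x_K)$. Since $x_K-x_{K'}=(a-a')/4$, (4.4) and the claim give property 1 on interior faces. Equation (4.5) gives (4.2). The statements on boundary faces follow from Step 1 and the claim. ∎

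**Proposition 4.1.** *Let $k\ge1$. There are $c,C>0$, depending only on $\kappa$, $k$ and $\Omega$, such that*

$$
c\,\theta_h^2\le3-\gamma_h\le C\,\theta_h^2 .
$$

*The multiplicity of the eigenvalue 3 equals the number of octahedral vertices.*

*Proof.* Let $r$ and $p$ be as in Lemma 4.2, and let $s$ be the piecewise constant function with values $s_K$. Since $\operatorname{dev}\nabla_hr=0$, Lemma 2.3 and property 1 give $\|s\|\le C\|E\|$.

Taking norms in (4.2), and separately its cross product with $a'-z$, gives

$$
|p_{K',z}|\le C|p_{K,z}|+O(\eta),\qquad \theta(F,z)\,p_{K,z}=O(\eta).
$$

The first inequality carries a bound from one element at $z$ to its neighbors at $z$. For an interior vertex, start at a face with $\theta(F,z)=\theta_z$. This yields $\theta_z\,p_{K,z}=O(\eta)$ for all $K\ni z$. For a boundary vertex, start at the boundary faces. This yields $p_{K,z}=O(\eta)$.

Together with property 2, we obtain $\theta_h\|p\|\le C\|E\|$. Since $\nabla_wu=(p+s)I+E$, the lower bound follows from (2.2).

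For the upper bound, we may again assume that Lemma 2.4 applies at a vertex $z$ with $\theta_z=\theta_h$. Define $\tilde q\in W_h$ by $\tilde q_{K,z}=m_K$ for $K\ni z$, with all other weighted means equal to zero. On each face $F\ni z$, select one adjacent element $K$, and let the mean of $u^\partial$ with weight $\lambda_z^k$ be

$$
-\frac{m_K(a-z)}{k+3}.
$$

Set all other weighted means of $u^\partial$ to zero. Choose $u^\circ$ orthogonal to $P_{k-1}(K)^3$ in such a way that $\nabla_wu$ has degree at most $k$.

Apply (4.1) with $r=0$. For fixed $i$, the three vectors $x_j-x_i$ form a uniformly conditioned basis. By Lemma 2.4, all weighted means of $\nabla_wu-\tilde qI$ are therefore $O(\theta_z)$ on the elements at $z$. They vanish elsewhere. Thus

$$
\|E\|\le\|\nabla_wu-\tilde qI\|\le C\theta_z\|\tilde q\| ,
$$

and (2.2) gives the upper bound.

Finally, suppose that $E=0$. The first part of the proof shows that $s=0$ and that the only nonzero weighted means of $q$ are the values $q_{K,z}$ at octahedral vertices. At each such vertex, one value determines the others by (4.2). Since $q$ determines $u$, the multiplicity is at most the number of octahedral vertices. Conversely, the construction above gives one field with $E=0$ for each octahedral vertex. These fields are linearly independent, because their nonzero means belong to different vertices. ∎

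By Lemma 2.1, Proposition 4.1 has an equivalent form that does not mention WG. For $k\ge1$, the trace maps $Z_h$ onto a subspace of $W_h$ whose codimension is the number of octahedral vertices, and the inf-sup constant in (2.3) is comparable to $\theta_h$. Octahedral vertices thus play the role that singular vertices play in [9, 10].

## 5. Examples

### 5.1. Structured meshes

Divide each cube of a Cartesian grid into 24 tetrahedra, using its center and its face centers. Every interior face center is then an octahedral vertex. If there is at least one such center, $\gamma_h=3$ for every $k\ge0$.

On the Kuhn mesh of a cube, every interior vertex belongs to 24 elements. Lemma 2.4 gives $\theta_h\ge c$. The gap is therefore uniform for each $k\ge1$, whereas it has order $h^2$ for $k=0$.

### 5.2. A uniform gap on a fixed polyhedron

Take any quasi-uniform mesh of $\Omega$. Split each element $K$ into twelve tetrahedra by joining $x_K$, a face barycenter $x_F$, and an edge of $F$. This is the pattern of Worsey and Farin [17], with barycenters as the split points. Every face of the new mesh contains a point $x_K$ or $x_F$. We show that $\sigma_z\ge c$ at these points.

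Let $\omega$ be admissible in (3.2). Suppose that at a node of the link all weights are already bounded by $C|R_z\omega|$, except for those leading to vertices of one original face. Those vertices are uniformly affinely independent. The four scalar equations at the node, including $\sum_b\omega_{ab}=0$, then bound the remaining weights as well.

For $z=x_K$, apply this observation first at the four face barycenters and then at the original vertices. For $z=x_F$, apply it first at the adjacent element barycenters and then at the original vertices. In both cases all weights are reached, so $\sigma_h\ge c$.

Proposition 3.1 now gives a uniform gap for $k=0$ and also shows that $\theta_h\ge c$. Proposition 4.1 then gives a uniform gap for each $k\ge1$. The table collects the orders of $3-\gamma_h$ obtained in this section.

| Mesh | $k=0$ | fixed $k\ge1$ |
|---|---|---|
| With an octahedral vertex | $0$ | $0$ |
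| Kuhn mesh of a cube | $\asymp h^2$ | $\asymp1$ |
| Twelvefold split of a quasi-uniform mesh | $\asymp1$ | $\asymp1$ |

## 6. Conclusions

The constant 3 in (1.1) cannot be lowered over the class of all quasi-uniform tetrahedral meshes. For the lowest-order method, it is attained in the presence of an octahedral vertex and approached at the rate $h^2$ on Kuhn meshes. For generic vertex positions it is not attained, and a small relative displacement of the vertices or a twelvefold split opens a gap independent of $h$. On such meshes, the Chebyshev estimate behind the convergence factor of [1] holds with a constant below 3. By (2.5), that constant cannot fall below $2-O(h)$. For each degree $k\ge1$, the size of the gap is determined, up to constant factors, by the single angle measure $\theta_h$.

For $k=0$, the condition $\sigma_h\ge c$ is sufficient for a uniform gap, and we have not shown it to be necessary. We also do not know whether the boundary can be kept fixed in Proposition 3.2(b). Neither the exponent $2\nu$ nor the constants have been optimized, so the results do not quantify a saving in iterations.

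## Appendix A. Two algebraic lemmas

The first lemma is known. In Kalai's terminology [11], it says that planar graphs are 3-acyclic. It follows from Nevo's theorem for graphs without a $K_5$ minor; see Theorem 1.4 and Section 5.2 in the arXiv version of [12].

**Lemma A.1.** *For every finite simple planar graph, there are vectors $y_a\in\mathbb R^3$, one for each node, with the following property. If antisymmetric edge weights satisfy $\sum_b\omega_{ab}y_b=0$ at every node $a$, then $\omega=0$.*

The second lemma fixes points one at a time, an idea also used in sliver removal [18].

**Lemma A.2.** *Let $g_1,\dots,g_J$ be polynomials of degree at most $\nu$ in points $\xi_1,\dots,\xi_n$ of the closed unit ball of $\mathbb R^3$. Suppose that each polynomial involves at most $\ell$ points and each point enters at most $\ell$ polynomials. Then the points can be chosen so that*

$$
|g_j(\xi)|\ge c(\nu,\ell)\max|g_j|\qquad\text{for all }j .
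$$

*Proof.* First consider at most $\ell$ polynomials in one point, each with maximum modulus 1. Their product is a nonzero polynomial. By compactness, its maximum modulus is at least some $c_0(\nu,\ell)\in(0,1]$. At a maximum point, every factor has modulus at least $c_0$.

In the general case, discard zero polynomials and fix $\xi_1,\xi_2,\dots$ in turn. When $\xi_i$ is to be chosen, consider each $g_j$ that involves it. Temporarily freeze the later points at values where the current maximum of $|g_j|$ is attained; these values may depend on $j$. Choose $\xi_i$ by the one-point statement. The maximum of each $|g_j|$ over the remaining points is then at least $c_0$ times its previous value. Each polynomial is affected at most $\ell$ times, so $c=c_0^\ell$ suffices. ∎

## References

1. W. Huang and Z. Wang, *Convergence analysis of iterative solution with inexact block preconditioning for weak Galerkin finite element approximation of Stokes flow*, arXiv:2409.16477.
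2. W. Huang and Z. Wang, *Consistency enforcement for the iterative solution of weak Galerkin finite element approximation of Stokes flow*, arXiv:2412.09865.
3. W. Huang and Z. Wang, *A general regularization strategy for singular Stokes problems and convergence analysis for corresponding discretization and iterative solution*, arXiv:2505.10404.
4. R. H. Nochetto and J.-H. Pyo, *Optimal relaxation parameter for the Uzawa method*, Numer. Math. 98 (2004).
5. D. Gallistl, *Rayleigh–Ritz approximation of the inf-sup constant for the divergence*, Math. Comp. 88 (2019).
6. R. S. Falk and M. E. Morley, *Equivalence of finite element methods for problems in elasticity*, SIAM J. Numer. Anal. 27 (1990).
7. J. Hu and M. Schedensack, *Two low-order nonconforming finite element methods for the Stokes flow in 3D*, arXiv:1710.06682.
8. Y.-J. Lee and J. Park, *Discrete kernels in mixed finite elements for elasticity and Stokes flow: stability, locking, and multigrid convergence*, arXiv:2612.32649.
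9. L. R. Scott and M. Vogelius, *Norm estimates for a maximal right inverse of the divergence operator in spaces of piecewise polynomials*, RAIRO Modél. Math. Anal. Numér. 19 (1985).
10. J. Guzmán and L. R. Scott, *The Scott–Vogelius finite elements revisited*, Math. Comp. 88 (2019).
11. G. Kalai, *Hyperconnectivity of graphs*, Graphs Combin. 1 (1985).
12. E. Nevo, *On embeddability and stresses of graphs*, Combinatorica 27 (2007); arXiv:math/0411009.
13. J. Wang and X. Ye, *A weak Galerkin finite element method for second-order elliptic problems*, J. Comput. Appl. Math. 241 (2013).
14. O. A. Karakashian and F. Pascal, *A posteriori error estimates for a discontinuous Galerkin approximation of second-order elliptic problems*, SIAM J. Numer. Anal. 41 (2003).
15. J. Bey, *Simplicial grid refinement: on Freudenthal's algorithm and the optimal number of congruence classes*, Numer. Math. 85 (2000).
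16. D. N. Arnold, R. S. Falk and R. Winther, *Geometric decompositions and local bases for spaces of finite element differential forms*, Comput. Methods Appl. Mech. Engrg. 198 (2009).
17. A. J. Worsey and G. Farin, *An n-dimensional Clough–Tocher interpolant*, Constr. Approx. 3 (1987).
18. H. Edelsbrunner et al., *Smoothing and cleaning up slivers*, Proc. 32nd ACM Symposium on Theory of Computing (2000).
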